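# When are pure strategies without loss of generality? A characterization for Bayesian games with a fixed prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix an information structure with standard Borel states and types, in which the joint distribution of types is absolutely continuous with respect to the product of its marginals. We ask when pure strategies attain all equilibrium payoffs in every game with compact metric action spaces and bounded payoffs continuous in actions. This happens if and only if each player's type is nowhere equivalent to her belief about the state and the other types. If the condition fails, some game with $C^\infty$ payoffs and actions in $[0,1]$ has pure-strategy equilibria, and each of them is Pareto dominated by another equilibrium by a fixed margin. This is so even when no information is payoff relevant. We identify the types that may have to randomize. We also construct one smooth game, independent of the prior, whose highest equilibrium welfare is attained in pure strategies exactly when the condition holds.

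**Keywords:** Bayesian game; Correlated types; Nowhere equivalence; Purification; Equilibrium welfare

## 1 Introduction

Applied work on Bayesian games usually specifies who knows what, and then studies pure-strategy equilibria. This restriction is harmless when every behavioral-strategy equilibrium can be replaced by a pure one with the same payoffs. With finitely many actions and suitably independent atomless types, such replacements come from Dvoretzky, Wald and Wolfowitz (1951); see Radner and Rosenthal (1982) and Milgrom and Weber (1985). With a continuum of actions they may fail to exist (Khan, Rath and Sun, 1999).

He, Sun, Sun and Zeng (2021), henceforth HSSZ, study general action spaces and correlated types. Their condition of *decomposable coarser payoff-relevant information* (DCPI) has two parts. Each type must be nowhere equivalent to its payoff-relevant part. In addition, each density-weighted payoff must be a sum of $J$ terms, each a function of actions and payoff-relevant information multiplied by one-player weights. Their necessity arguments concern the first part only. This leaves a question: **for which priors, held fixed, are pure strategies without loss of generality in all games?** In particular, does a decomposition with $J\ge2$ enlarge this class?

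Theorem 1 gives the answer. Each player's type must be nowhere equivalent to her *belief* about the state and the other players' types, including beliefs about matters that enter nobody's payoff. The condition is necessary even for approximating the highest equilibrium welfare, and even in smooth games that have pure-strategy equilibria. Proposition 1 identifies the types that may have to randomize. Theorem 2 shows that one fixed game tests the condition for all absolutely continuous priors.

It follows that decomposition does not enlarge the class: the right condition is DCPI with $J=1$ (Corollary 1). Example 1 satisfies DCPI with $J=2$, and every game on its information structure has a pure-strategy equilibrium, yet pure strategies lose welfare. Thus existence and purification are different properties of a prior. The example also shows that the sufficiency part of Theorem 2 of HSSZ does not hold as stated in the June 2021 version.

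The sufficiency half of our theorem is known in substance. See He and X. Sun (2014), Greinecker and Podczeck (2015), He and Y. Sun (2019), and the case of HSSZ with one unweighted term. Our contribution is necessity. Loeb and Sun (2009) and Podczeck (2009) show that saturation is necessary for purifying all measure-valued maps, and Khan and Zhang (2014) prove a related converse for equilibrium existence. The closest converses are those of He and Y. Sun (2019) and HSSZ. In their arguments, the coarse information enters the test game through the payoffs or through a prior chosen for the purpose. We cannot choose the prior, and payoffs may be independent of types. Our games must therefore make it efficient for players to reveal beliefs about one another, with no outside event against which to check them.

The proof uses three existing ideas. Gossner (2000) compares information structures through games in which players announce signals and beliefs. Samet (1998) and Hellman (2011) recover a common prior from iterated expectations. Equality in a data-processing inequality implies sufficiency (Csiszár, 1967).

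Section 2 sets out the model and Section 3 the condition. Section 4 states the results. All proofs are in Section 5.

## 2 Bayesian games on a fixed information structure

**Players.** The players are $I=\{1,\dots,n\}$, where $n\ge2$. Player indices are read modulo $n$.

**Types.** The state $\theta\in\Theta$ and the types $t_i\in T_i$ lie in standard Borel spaces. Player $i$ observes only $t_i$. Write $\mathcal T_i$ for the $\sigma$-algebra of $T_i$, and $T=\prod_iT_i$. An *information structure* is a prior $\lambda$ on $\Theta\times T$, with marginals $\lambda_i$ on $T_i$. Except in Remark 2, we assume:

> **(AC)** The marginal of $\lambda$ on $T$ has a density $q$ with respect to $\otimes_i\lambda_i$.

The dependence of $\theta$ on $t$ is unrestricted. We write $\lambda_{-i}=\otimes_{j\ne i}\lambda_j$.

**Actions and payoffs.** A *game* consists of compact metric action spaces $A_i$ and bounded payoffs $u_i(a,\theta)$, continuous in $a$ and measurable in $\theta$. It is *smooth* if $A_i=[0,1]$ and $u_i(\cdot,\theta)$ is $C^\infty$ for all $i$, with each derivative bounded uniformly in $\theta$.

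A one-point $\Theta$ gives type-irrelevant payoffs. If statistics $\phi_i(t_i)$ generate payoff-relevant $\sigma$-algebras $\mathcal F_i$, as in HSSZ, one takes $\theta=(\phi_i(t_i))_{i\in I}$.

**Strategies.** A behavioral strategy $g_i$ is a transition probability from $T_i$ to $A_i$. It is pure if its values are point masses. Given a profile, $\mathbf P$ and $\mathbf E$ refer to the joint law of state, types and actions. The *outcome* is the law of $(\theta,a)$. Expected payoffs are $U_i=\mathbf Eu_i$, and *welfare* is $\sum_iU_i$.

**Equilibria.** An *equilibrium* is a behavioral profile in which each $g_i$ maximizes $U_i(\cdot,g_{-i})$. Equivalently, each player's action is almost surely optimal given her type.

## 3 Coarser belief-relevant information

Let $b_i(t_i)$ be a regular conditional distribution of $(\theta,t_{-i})$ given $t_i$, and let $\mathcal B_i=\sigma(b_i)$. As in He, Sun and Sun (2017), $\mathcal T_i$ is *nowhere equivalent* to a sub-$\sigma$-algebra if there is no set of positive measure on which the two agree up to null sets.

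**Definition 1.** An information structure has *coarser belief-relevant information* (CBI) if $\mathcal T_i$ is nowhere equivalent to $\mathcal B_i$ for every $i$.

Let $\lambda_i(\cdot\mid b)$ be the conditional distribution of $t_i$ given $b_i(t_i)=b$. The *atomic types* of player $i$ form the Borel set
$$D_i=\{t_i:\lambda_i(\{t_i\}\mid b_i(t_i))>0\}.$$
These are the types with positive weight among those sharing their belief.

CBI holds if and only if every $D_i$ is null. Indeed, $b_i$ is countable-to-one on $D_i$. By the Lusin–Novikov theorem, $D_i$ splits into countably many Borel sets on which $b_i$ is injective, and on each of them the two $\sigma$-algebras agree. Conversely, if $t_i$ is a function of $b_i(t_i)$ on some set, almost all points of that set are atomic.

For comparison, DCPI requires atomless $\sigma$-algebras $\mathcal F_i$ to which the $\mathcal T_i$ are nowhere equivalent, and a representation
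$$u_i\,q=\sum_{j=1}^Jw_i^j(a,t)\prod_{\ell\in I}\rho_\ell^j(t_\ell).$$
Here the $w_i^j(a,\cdot)$ are integrable and $\otimes_\ell\mathcal F_\ell$-measurable, and the $\rho_\ell^j$ are nonnegative and integrable. The weights affect beliefs, and can therefore reveal the whole type.

**Example 1.** There are two players, and $\Theta$ is a point. Types are uniform on $[-1,1]$, with
$$q(t)=1+t_1t_2=\tfrac12(1+t_1)(1+t_2)+\tfrac12(1-t_1)(1-t_2).$$
Since $\mathbf E[t_j\mid t_i]=t_i/3$ for $j\ne i$, almost every type is atomic.

Player 1 chooses $(z_1,x)\in[-1,1]\times\{-1,1\}$, and player 2 chooses $(z_2,y)\in[-1,1]^2$. Let
$$v(z,z')=6zz'-z^2-5(z')^4,\qquad H=xy\,e^{y^2z_1}.$$
The payoffs are $u_1=v(z_1,z_2)-H$ and $u_2=v(z_2,z_1)+H$.

**Claim 1.** *Every game on this information structure satisfies DCPI with $J=2$ and has a pure-strategy equilibrium. In the game above, every pure-strategy equilibrium has payoffs $(0,0)$, while some equilibrium has payoffs $(1/48,1/48)$.*

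The step of HSSZ that fails here is their Lemma 4. It asserts that one pure strategy can match the action distributions of an arbitrary behavioral strategy under several measures at once.

## 4 The purification result

### 4.1 Characterization

**Theorem 1.** *For an information structure satisfying (AC), the following are equivalent.*

1. *It has coarser belief-relevant information.*
2. *In every game, each equilibrium has the same outcome as some pure-strategy equilibrium.*
3. *In every game, each equilibrium has the same payoffs as some pure-strategy equilibrium.*
4. *In every smooth game that has a pure-strategy equilibrium, the supremum of welfare over pure-strategy equilibria equals its supremum over all equilibria.*

The theorem follows from a more precise statement, which locates the need to randomize on the sets $D_i$. Say that $g$ *randomizes at atomic types* if $g_i(t_i)$ is an atomless measure for every $i$ and almost every $t_i\in D_i$.

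**Proposition 1.** *Fix an information structure satisfying (AC).*

1. *In every game, each equilibrium has the same outcome as an equilibrium in which each player $i$ chooses a pure action at all types outside $D_i$.*
2. *There is a smooth game with the following properties.*
   - *It has a pure-strategy equilibrium.*
   - *Every equilibrium that does not randomize at atomic types is strictly Pareto dominated by another equilibrium.*
   - *If $\lambda_i(D_i)>0$, there is $\delta>0$ such that, for each equilibrium in which $g_i$ is pure, another equilibrium gives every player at least $\delta$ more.*

### 4.2 A single test game

The game in Proposition 1 is built from the prior. If we give up the uniform margin, one game serves for all priors.

**Theorem 2.** *Given $n$ and $\Theta$, there is a smooth game $\Gamma^*$ with the following properties on every information structure satisfying (AC). It has a pure-strategy equilibrium and a welfare-maximizing equilibrium, and every welfare-maximizing equilibrium randomizes at atomic types. Consequently, its highest equilibrium welfare is attained in pure strategies if and only if CBI holds.*

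### 4.3 Applications

Say that *pure strategies suffice* if the conditions of Theorem 1 hold. Let the $\phi_i(t_i)$ be Borel statistics, and put $\mathcal F_i=\sigma(\phi_i)$.

**Corollary 1.** *Assume (AC) and let $\theta=(\phi_i(t_i))_i$. Pure strategies suffice if and only if there are $\sigma$-algebras $\mathcal F_i\subseteq\mathcal F_i'\subseteq\mathcal T_i$ such that each $\mathcal T_i$ is nowhere equivalent to $\mathcal F_i'$ and $q$ has a $\otimes_i\mathcal F_i'$-measurable version.*

For atomless $\mathcal F_i$, this says that all the games satisfy DCPI relative to $(\mathcal F_i')$, with $J=1$ and unit weights.

**Corollary 2.** *Let types be independent conditional on a finitely valued variable $t_0$, and let $\theta=(t_0,(\phi_i(t_i))_i)$. Let $p_i(t_i)$ be the posterior distribution of $t_0$. Pure strategies suffice if and only if each $\mathcal T_i$ is nowhere equivalent to $\mathcal F_i\vee\sigma(p_i)$.*

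The prior of the Cournot example in HSSZ fails this test. One coordinate of each type is payoff relevant, and the posterior is strictly monotone in the other.

**Corollary 3.** *Let $(\theta,t_1,\dots,t_n)$ be jointly normal vectors, with $t$ nondegenerate. Pure strategies suffice if and only if, for every $i$, some nonzero linear combination of the coordinates of $t_i$ is uncorrelated with $(\theta,t_{-i})$.*

**Remark 1 (action spaces).** With continuous payoffs in place of smooth ones, our constructions work on any uncountable compact metric action space. Countable action spaces are not enough. On the prior of Example 1, a strategy matters only through its action distributions under the two densities $1\pm t_i$. With countably many actions, a pure strategy can match both (Khan and Rath, 2009). Our constructions also use payoff ties, and we make no claim about generic games.

**Remark 2 (absolute continuity).** Theorem 1 fails without (AC). Let $t_i=(t_{i1},t_{i2},\dots)$, where the pairs $(t_{1m},t_{2m})$ are independent copies of the pair in Example 1. Beliefs determine types, so CBI fails.

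Given an equilibrium $g$, let player $i$ act as type $(t_{i2},t_{i3},\dots)$ would, using $|t_{i1}|$ to draw her action. This variable is uniform and independent of her remaining coordinates and the opponent's type. The resulting profile is pure and has the outcome of $g$. Each type faces the same action distribution as the type she imitates, so the profile is an equilibrium.

## 5 Appendix

### 5.1 Technical preparations

We use the following facts (Balder, 1988; see also Milgrom and Weber, 1985). Consider transition probabilities from a standard Borel probability space to a compact metric space, modulo null sets. They form a compact metrizable space in the weak topology, which is generated by integrals of bounded measurable functions that are continuous in the second variable. Under (AC), expected payoffs are jointly continuous in this topology. In particular, the set of equilibria is compact.

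Call an event *public* if, for each $i$, it coincides almost surely with $\{t_i\in E_i\}$ for some $E_i$. Public events form a $\sigma$-algebra, whose atoms of positive probability we call *cells*. A prior is *connected* if every public event has probability zero or one.

**Lemma 1.** *Countably many cells carry all the probability. For each cell $\Omega$, the prior $\lambda(\cdot\mid\Omega)$ is connected and satisfies (AC). On $\Omega$, it has the same beliefs and atomic types as $\lambda$, up to null sets. A profile is an equilibrium if and only if it is one on every cell.*

*Proof.* Suppose that the atomless part has probability $\alpha>0$. Split it into $N$ public events of equal probability, represented by sets $E_i^l$. Then $\bigcup_lE_1^l\times E_2^l$ has prior probability $\alpha$ and $\lambda_1\otimes\lambda_2$-measure $\alpha^2/N$. Letting $N\to\infty$ contradicts (AC).

Now let the sets $E_i$ represent a cell. The conditional prior is connected by definition. Its marginals are $\lambda_i(\cdot\mid E_i)$, and its density is proportional to $q$. Almost every type in $E_i$ assigns probability one to $E_j$, and almost every other type assigns it probability zero. Thus $E_i\in\mathcal B_i$ up to a null set, and conditioning leaves beliefs unchanged. The remaining assertions follow. ∎

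**Lemma 2.** *Let $x_i$ be a Borel function of player $i$'s action that has an atomless law and is independent of $b_i(t_i)$. Then $g_i(t_i)$ is atomless for almost every $t_i\in D_i$.*

*Proof.* For almost every $b$, the measure $\int g_i(s;x_i\in\cdot)\,\lambda_i(ds\mid b)$ is the law of $x_i$. For each atom $s$ of $\lambda_i(\cdot\mid b)$, it dominates a positive multiple of $g_i(s;x_i\in\cdot)$. ∎

In a *digit game*, actions are countably infinite families of binary digits, and $u_i=\sum_m\epsilon_mv_{i,m}$ with weights $\epsilon_m>0$. Each $v_{i,m}$ is a bounded measurable function of $\theta$ and finitely many digits.

**Lemma 3.** *Given the $v_{i,m}$, there are numbers $\bar\epsilon_m>0$ such that, whenever $\epsilon_m\le\bar\epsilon_m$ for all $m$, the digit game extends to a smooth game with the same equilibria under every prior.*

*Proof.* Identify digit sequences with points of the Cantor set in $[0,1]$. Extend the $l$-th digit to a smooth function $\chi_l:[0,1]\to[0,1]$. Choose a smooth $\kappa\ge0$ that vanishes exactly on the Cantor set.

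Read $a_i\in[0,1]$ as the lottery whose digits are independent with means $\chi_l(a_i)$. Give player $i$ her expected payoff under the players' lotteries, minus $\kappa(a_i)$. Each $v_{i,m}$ becomes a polynomial in finitely many $\chi_l(a_j)$, with coefficients bounded in $\theta$. Choose $\bar\epsilon_m$ so that the weighted term has $C^m$ norm at most $2^{-m}$, uniformly in $\theta$. The game is then smooth. Each action outside the Cantor set is strictly dominated by its associated lottery, so the equilibria are unchanged. ∎

Every uncountable compact metric space contains a Cantor set. The same proof with continuous $\chi_l$ and $\kappa$ gives the first assertion of Remark 1.

### 5.2 The forecasting game

We now define a digit game $\Gamma^0$ that does not depend on the prior. Fix a countable algebra $\mathcal A_0$ generating the Borel sets of $\Theta$. Player $i$ sends a message $z_i\in\{0,1\}^{\mathbb N}$. A *test* for her is a function
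$$R(\theta,z_{-i})=\mathbf 1_F(\theta)\prod_{j\ne i}z_{j,m_j},\qquad F\in\mathcal A_0,\quad m_j\in\mathbb N.$$
For each test $R$ and each rational $r\in(0,1)$, she also chooses a bet $y_i(R,r)\in\{0,1\}$. Her action is $a_i=(z_i,y_i)$, and her payoff is
$$u_i^0=\sum_{R,r}\epsilon_{R,r}\,y_i(R,r)\,\big(R(\theta,z_{-i})-r\big),$$
where the weights are positive with sum at most one. This is the threshold form of a proper scoring rule (Schervish, 1989).

A message does not affect its sender's payoff. Hence a profile is an equilibrium exactly when, almost surely, $y_i(R,r)=1$ if $\mathbf E[R\mid t_i]>r$ and $y_i(R,r)=0$ if $\mathbf E[R\mid t_i]<r$. The equilibria do not depend on the weights, and equilibrium payoffs lie in $[0,1]$. Constant messages with optimal bets give a pure-strategy equilibrium.

The next lemma is the main step of the paper.

**Lemma 4.** *Let $\lambda$ be connected and satisfy (AC). There are closed sets $K_i$ of actions in $\Gamma^0$ with the following properties.*

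1. *Some equilibrium has $a_i\in K_i$ almost surely and $\mathbf Ez_{i,1}>0$, for every $i$.*
2. *Suppose that an equilibrium has $a_i\in K_i$ almost surely for every $i$, and $\mathbf Ez_{j,1}>0$ for some $j$. Then each $b_i(t_i)$ is almost surely a function of $z_i$, and the equilibrium randomizes at atomic types.*

*Proof.* **Step 1: iterated expectations.** Add a private random number to each type. That is, let $S_i=T_i\times[0,1]$ and $\nu=\lambda\otimes\eta^n$, where $\eta$ is Lebesgue measure. Under $\nu$, the belief of $s_i=(t_i,x_i)$ is $\beta_i(s_i)=b_i(t_i)\otimes\eta^{n-1}$.

For a vector $f=(f_i)$ of bounded Borel functions on the $S_i$, define
$$(Pf)_i(s_i)=\frac1{n-1}\sum_{j\ne i}\int f_j(s_j)\,d\beta_i(s_i),\qquad m(f)=\frac1n\sum_j\int f_j\,d\nu_j .$$
The operator $P$ extends to a contraction on $\bigoplus_iL^2(\nu_i)$, and
$$\langle f-Pf,f\rangle=\frac1{n-1}\sum_{i<j}\int(f_i-f_j)^2\,d\nu .$$
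If $Pf=f$, then each $f_i$ depends only on $t_i$, and the $f_i$ agree almost surely. By connectedness they equal a common constant. Put $M_k=(P+\dots+P^k)/k$. The mean ergodic theorem gives
$$M_kf\to m(f)\quad\text{in }L^2. \tag{1}$$

For almost every $t_i$, the marginal of $b_i(t_i)$ on $T_{-i}$ has density $q(t_i,\cdot)$. By Egorov's theorem, there is a set $C_i$ of such types, of positive measure, on which $\int q\mathbf 1_{\{q>N\}}\,d\lambda_{-i}\to0$ uniformly as $N\to\infty$. Consequently, if a uniformly bounded sequence $\varphi^k$ tends to zero in $L^1$, then $(P\varphi^k)_i\to0$ uniformly on $C_i\times[0,1]$. Apply this to $\varphi^k=k^{-1}\sum_{l=0}^{k-1}P^lf-m(f)$. For every bounded $f$, we obtain
$$(M_kf)_i\to m(f)\quad\text{uniformly on }C_i\times[0,1]. \tag{2}$$

**Step 2: coding types as messages.** Choose countable algebras $\mathcal A_i$ that generate the Borel sets of $S_i$ and contain $C_i\times[0,1]$. Enlarging them countably many times, we may assume that
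$$\Big\{s_i:\beta_i(s_i)\Big(F\times\prod_{j\ne i}F_j\Big)>r\Big\}\in\mathcal A_i \tag{3}$$
whenever $F\in\mathcal A_0$, $F_j\in\mathcal A_j$ and $r$ is rational. Enumerate $\mathcal A_i=\{F_{i,1},F_{i,2},\dots\}$, with $F_{i,1}=C_i\times[0,1]$.

The Borel injection $s_i\mapsto(\mathbf 1_{F_{i,m}}(s_i))_m$ identifies $S_i$ with a Borel set of messages. Let $Z_i$ be its closure. Since $\mathcal A_i$ is an algebra, the digits span a dense subspace of $C(Z_i)$.

For a test $R$, write $\beta_i^R(s_i)=\int R\,d\beta_i(s_i)$. The *truthful action* at $s_i$ consists of the message $s_i$ and the bets $y_i(R,r)=\mathbf 1\{\beta_i^R(s_i)>r\}$. Let $K_i$ be the closure of the set of truthful actions. If every player draws $x_i$ uniformly and takes the truthful action at $(t_i,x_i)$, all bets are optimal. This proves part 1.

Truthful actions satisfy, for every $N$,
$$\Big|\beta_i^R(z_i)-\frac1N\sum_{l=1}^{N-1}y_i(R,l/N)\Big|\le\frac1N. \tag{4}$$
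By (3), each truthful bet is a digit of the message. Thus $\beta_i^R$ extends continuously to $Z_i$, and (4) holds throughout $K_i$. In particular, $P$ maps $\prod_iC(Z_i)$ into itself.

**Step 3: the messages reproduce the prior.** Take an equilibrium as in part 2. Optimal bets satisfy (4) with $\mathbf E[R\mid t_i]$ in place of $\beta_i^R(z_i)$. Hence
$$\beta_i^R(z_i)=\mathbf E[R(\theta,z_{-i})\mid t_i]\quad\text{almost surely}. \tag{5}$$

Let $f\in\prod_iC(Z_i)$, and put $h_i(t_i)=\mathbf E[f_i(z_i)\mid t_i]$. By (5), linearity and uniform approximation, $(Pf)_i(z_i)=(Ph)_i(t_i)$ almost surely. Induction gives the same identity for all positive powers of $P$. Therefore
$$(M_kf)_j(z_j)=(M_kh)_j(t_j).$$
The right side tends to $m(h)$ in $L^2$, by (1). The event $\{z_{j,1}=1\}$ has positive probability, and on it $z_j$ lies in the closure of $F_{j,1}$. There the left side tends to $m(f)$, by (2) and continuity. So $m(f)=m(h)$. Taking $f$ with one nonzero component shows that each $z_i$ has law $\nu_i$.

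Given $t_i$, the message $z_i$ is independent of $(\theta,z_{-i})$. Thus (5) gives
$$\mathbf E[f_i(z_i)R(\theta,z_{-i})]=\int f_i\beta_i^R\,d\nu_i=\int f_iR\,d\nu .$$
These products determine the joint law, so $(\theta,z)$ has law $\nu$. We may therefore write $z_i=(t_i',x_i)$, where $(\theta,t')$ has law $\lambda$ and $x_i$ is uniform and independent of $t_i'$.

**Step 4: reproducing the prior reveals beliefs.** Let $\bar{\mathbf P}$ be the law obtained by drawing types from $\otimes_i\lambda_i$ and using the same strategies. Under $\bar{\mathbf P}$, the pairs $(t_i,t_i')$ are independent, and each has the same law as under $\mathbf P$. In particular, both $t$ and $t'$ have law $\otimes_i\lambda_i$.

For $F\in\mathcal A_0$, let $W_F$ be the density of $\lambda(F\times\cdot)$ with respect to $\otimes_i\lambda_i$. It exists by (AC). For bounded measurable $\varphi$, Step 3 gives
$$\bar{\mathbf E}[W_F(t)\varphi(t')]=\mathbf E[\mathbf 1_F(\theta)\varphi(t')]=\bar{\mathbf E}[W_F(t')\varphi(t')].$$
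So $W_F(t')=\bar{\mathbf E}[W_F(t)\mid t']$. But $W_F(t')$ and $W_F(t)$ have the same law. Equality in Jensen's inequality for the strictly convex function $\sqrt{1+w^2}$ yields $W_F(t)=W_F(t')$, $\bar{\mathbf P}$-almost surely. For Borel $G\subseteq T_{-i}$, it follows that
$$b_i(t_i)(F\times G)=\bar{\mathbf E}[W_F(t)\mathbf 1_G(t_{-i})\mid t_i,t_i']=\bar{\mathbf E}[W_F(t')\mathbf 1_G(t_{-i})\mid t_i,t_i'].$$
By independence, the last expression depends only on $t_i'$. Countably many rectangles determine a belief, so $b_i(t_i)$ is almost surely a function of $t_i'$. This statement concerns only the pair $(t_i,t_i')$, and hence also holds under $\mathbf P$.

It follows that $x_i$ is independent of $b_i(t_i)$. Lemma 2 completes the proof. ∎

For each cell $\Omega$, apply Lemma 4 to $\lambda(\cdot\mid\Omega)$, and call the equilibrium in part 1 *truthful*. Choose an integer $M$ such that $M\,\mathbf E[z_{i,1}\mid\Omega]\ge2$ in that equilibrium for all $i$. Write the complement of $K_i$ as a union of cylinder sets $O_{i,1},O_{i,2},\dots$. We suppress the dependence of these objects on $\Omega$.

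### 5.3 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1, part 1.* Identify $T_i$ with a Borel subset of $[0,1]$. Condition on $t_i\notin D_i$, assuming that this event has positive probability. The conditional distribution function $G(\cdot\mid b)$ of $t_i$ given its belief is then continuous. Hence $\xi=G(t_i\mid b_i(t_i))$ is uniform and independent of $b_i(t_i)$.

Let $\bar g_i(b)$ be the conditional law of the action given the belief, on the same event. A quantile construction gives a measurable $Q$ such that $Q(b,\xi)$ has law $\bar g_i(b)$. Let player $i$ choose $Q(b_i(t_i),\xi)$ outside $D_i$, and follow $g_i$ on $D_i$.

This preserves the law of $(b_i(t_i),a_i)$. Given $b_i(t_i)$, the type $t_i$ is independent of $(\theta,t_{-i})$, so the law of $(\theta,t_{-i},a_i)$ is preserved too. The outcome is therefore unchanged whatever strategies the others use. In particular, the profile remains an equilibrium. Repeat for each player. ∎

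*Proof of Proposition 1, part 2.* For a cell $\Omega$, define a game $\Gamma_\Omega$ as follows. Player $i$ chooses an action $a_i$ of $\Gamma^0$ and an entry decision $c_i\in\{0,1\}$. With $c_{-i}=\prod_{j\ne i}c_j$, her payoff is
$$u_i^0(a,\theta)+Mc_{-i}z_{i+1,1}-c_i\Big(1-c_{-i}+\sum_m\epsilon_m\mathbf 1_{O_{i,m}}(a_i)\Big).$$
The middle term does not depend on her action, and she can always avoid the penalty by choosing $c_i=0$. Thus a profile is an equilibrium exactly when it induces an equilibrium of $\Gamma^0$ and all penalties vanish almost surely. In particular, there is a pure-strategy equilibrium with no entry.

In any equilibrium, let $\gamma_i(t_i)$ be the probability of entry. Then $\gamma_i(1-\gamma_j)=0$ almost surely for all $i\ne j$. Hence all the $\gamma_i$ equal the indicator of one public event. On $\Omega$, either nobody enters, or everybody enters and $a_i\in K_i$ for all $i$.

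Suppose that the equilibrium does not randomize at atomic types on $\Omega$. By Lemma 4, the middle term then vanishes almost surely on $\Omega$. Each conditional payoff is therefore at most one. Replace play on $\Omega$ by entry and the truthful equilibrium. By Lemma 1 the result is an equilibrium, and each conditional payoff is now at least two.

Finally, let the players play all the games $\Gamma_\Omega$ simultaneously, and add their payoffs with weights $\delta_\Omega>0$. Choose the $\delta_\Omega$, and then the weights inside each game, small enough for Lemma 3. A profile is an equilibrium of the sum exactly when each marginal is an equilibrium of its summand. So the sum has a pure-strategy equilibrium.

If an equilibrium of the sum fails to randomize at atomic types on $\Omega$, so does its marginal in $\Gamma_\Omega$. The replacement above raises every payoff by at least $\delta_\Omega\lambda(\Omega)$. For the last assertion, fix a cell on which $D_i$ has positive probability. ∎

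*Proof of Theorem 1.* Part 1 of Proposition 1 gives $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate. If CBI fails, part 2 gives a smooth game in which the two suprema differ by at least $n\delta$. ∎

### 5.4 Proof of Theorem 2

**Step 1: the game.** Let $\mathcal V$ be the countable set of vectors $v=(v_i)$ in which $v_i$ is an integer-valued function of finitely many digits of $a_i$. Let $\Gamma_v$ have payoffs $u_i^0+v_{i+1}(a_{i+1})$. It has the same equilibria as $\Gamma^0$. The players play all the games $\Gamma_v$ simultaneously, with positive weights. Write $\mathbf a_i=(a_i^v)_{v\in\mathcal V}$ for player $i$'s actions in them.

She also chooses $x_i,e_i\in\{0,1\}^{\mathbb N}$ and $c_i\in\{0,1\}$. Let $\psi_{i,1},\psi_{i,2},\dots$ enumerate the functions
$$\pm\,\mathbf 1_O(\mathbf a_i)\prod_{l\in L}(2x_{i,l}-1),$$
where $O$ is a cylinder set and $L$ is finite and nonempty. Add to player $i$'s payoff the term
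$$c_{i-1}+(1-c_i)\sum_m\epsilon_me_{i,m}\,\psi_{i+1,m},\qquad \epsilon_m>0,\quad\sum_m\epsilon_m\le\tfrac12. \tag{6}$$
Choose all the free weights small enough for Lemma 3; the finitely many terms $c_{i-1}$ do not affect smoothness. This defines $\Gamma^*$ without reference to a prior.

The term (6) does not depend on $(\mathbf a_i,x_i)$. The choice $c_i=1$ is optimal exactly when $\mathbf E[\psi_{i+1,m}\mid t_i]=0$ for all $m$. Equivalently, given $t_i$, the digits of $x_{i+1}$ are independent fair coins, jointly independent of $\mathbf a_{i+1}$.

Constant messages and constant $x_i$, with optimal bets and then optimal $(c_i,e_i)$, give a pure-strategy equilibrium. A welfare-maximizing equilibrium exists by compactness. Let $g$ be one.

**Step 2: consequences of optimality.** The terms (6) sum to at most $n$, with equality only if every $c_i=1$. Any collection of equilibria of the $\Gamma_v$ extends to an equilibrium attaining this bound, by drawing the $x_i$ as fresh fair coins. Hence $g$ has $c_i=1$ almost surely for all $i$, and it maximizes equilibrium welfare in each $\Gamma_v$ on each cell.

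From now on, condition on a cell $\Omega$. This event is determined by $t_{i-1}$, so $x_i$ is a sequence of fair coins independent of $\mathbf a_i$. By Lemma 2, it remains to show that $b_i(t_i)$ is a function of $\mathbf a_i$.

**Step 3: revelation.** Consider $v^N\in\mathcal V$ given by
$$v_i^N(a_i)=Mz_{i,1}-N\,\mathbf 1_{O_{i,1}\cup\dots\cup O_{i,N}}(a_i).$$
The truthful equilibrium has welfare at least $2n$ in $\Gamma_{v^N}$, and bets contribute at most $n$. Thus the marginal $g^N$ of $g$ in this game satisfies $\sum_i\mathbf Ev_i^N\ge n$. Under $g^N$, therefore,
$$\sum_i\mathbf Ez_{i,1}\ge\frac nM,\qquad \mathbf P(a_i\in O_{i,1}\cup\dots\cup O_{i,N})\le\frac{nM}N. \tag{7}$$

View the maps $\mathbf a_i\mapsto a_i^{v^N}$ as transition probabilities, under the law of $\mathbf a_i$. Along a subsequence, they converge weakly to a transition probability $k_i$, for every $i$. Define a strategy $h_i$ in $\Gamma^0$ by drawing $\mathbf a_i$ according to $g_i(t_i)$, and then drawing $a_i'$ from $k_i(\mathbf a_i)$. For Borel $E\subseteq T_i$ and continuous $\varphi$,
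$$\mathbf E\big[\mathbf 1_E(t_i)\varphi(a_i^{v^N})\big]=\mathbf E\big[\mathbf P(t_i\in E\mid\mathbf a_i)\,\varphi(a_i^{v^N})\big]\to\mathbf E\big[\mathbf 1_E(t_i)\varphi(a_i')\big].$$
So $g^N\to h$ weakly, and $h$ is an equilibrium of $\Gamma^0$.

Cylinder sets are open and closed, so (7) shows that $h$ satisfies the hypotheses of Lemma 4, part 2. Hence $b_i(t_i)$ is almost surely a function of $a_i'$. Given $\mathbf a_i$, however, $a_i'$ and $t_i$ are independent. Thus $b_i(t_i)$ is conditionally independent of itself, and is a function of $\mathbf a_i$.

This proves that $g$ randomizes at atomic types on every cell. If CBI fails, $g$ cannot be pure. If CBI holds, Theorem 1 gives a pure-strategy equilibrium with the same welfare. ∎

### 5.5 Proofs of the corollaries and of Claim 1

*Proof of Corollary 1.* Up to null sets, $b_i(t_i)$ determines, and is determined by, $\phi_i(t_i)$ together with $q(t_i,\cdot)\in L^1(\lambda_{-i})$. If the $\mathcal F_i'$ exist, then $\mathcal B_i\subseteq\mathcal F_i'$ up to null sets, and CBI follows.

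Conversely, assume CBI and take $\mathcal F_i'=\mathcal F_i\vee\mathcal B_i$, which equals $\mathcal B_i$ up to null sets. Under the product measure, conditioning the $i$-th coordinate on $\mathcal F_i'$ leaves $q$ unchanged. Doing so for every coordinate gives the required version. ∎

*Proof of Corollaries 2 and 3.* Both priors satisfy (AC). In Corollary 2, conditional independence gives $\mathcal B_i=\mathcal F_i\vee\sigma(p_i)$ up to null sets.

In Corollary 3, beliefs are normal with a fixed covariance matrix. Their mean is an affine function of $t_i$, whose rank is that of the covariance matrix between $t_i$ and $(\theta,t_{-i})$. If this rank equals the dimension of $t_i$, the belief determines the type. Otherwise, the conditional law of the type is a normal distribution of positive dimension, and hence atomless. ∎

*Proof of Claim 1.* Let $\mathcal F_i$ be generated by the even-numbered binary digits of $(1+t_i)/2$. It is atomless, and $\mathcal T_i$ is nowhere equivalent to it. The displayed formula for $q$ then gives DCPI with $J=2$. Moreover, $|t_i|$ is uniform and independent of the opponent's type. As in Aumann (1974), the players can use these variables to implement any mixed Nash equilibrium of the underlying game in pure strategies.

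Consider any equilibrium of the game in Example 1. Player 1 can keep $z_1$ and draw $x$ by a fair coin, so $\mathbf EH\le0$. Player 2 can keep $z_2$ and choose any constant $y$, so $\mathbf EH\ge y\,\mathbf E[xe^{y^2z_1}]$ for all $y\in[-1,1]$. Thus $\mathbf EH=0$, and $\mathbf E[xe^{sz_1}]=0$ for $0<s\le1$. By uniqueness of Laplace transforms,
$$\mathbf E[x\mid z_1]=0. \tag{8}$$

Either player can change $z_i$ while keeping $\mathbf EH=0$. So $z_i$ is the point of $[-1,1]$ nearest to
$$3\,\mathbf E[z_j\mid t_i]=3\,\mathbf Ez_j+\gamma_it_i,\qquad \gamma_i=3\,\mathbf E[t_jz_j].$$
In particular, $z_i$ is a $|\gamma_i|$-Lipschitz function of $t_i$. For independent uniform $t,t'$ on $[-1,1]$,
$$|\gamma_j|=\tfrac32\,\big|\mathbf E[(t-t')(z_i(t)-z_i(t'))]\big|\le|\gamma_i|.$$
By symmetry, equality holds. If $\gamma_1\ne0$, this forces $z_1$ to be affine and injective. A pure choice of $x$ would then be a function of $z_1$, contradicting (8).

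In a pure-strategy equilibrium, therefore, $\gamma_1=\gamma_2=0$. The best-response equations give $z_1=z_2\in\{-1,0,1\}$, and both payoffs are zero.

On the other hand, let $z_i=t_i/2$, let $x$ be a fair coin, and let $y=0$. This is an equilibrium, and each player receives $\frac16-\frac1{12}-\frac1{16}=\frac1{48}$. ∎
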